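# On Replacing One Team of Vacillatory Learners by Another

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine $\mathbf{TxtFex}_b$-identifies a language if, on every text for it, the machine eventually outputs only correct grammars from a set of size at most $b$. Jain and Sharma showed that for $b=2$ every team with success ratio above $5/6$ can be replaced by one machine. They left open the case of finite $b\ge3$.

We show that for every finite $b\ge3$ even partial aggregation is impossible. If $m<n$, then $m$-out-of-$n$ teams can be simulated by $m'$-out-of-$n'$ teams, with the same $b$ and an equal or higher success ratio, exactly when $(m',n')$ is an integer multiple of $(m,n)$.

We also determine all team simulations, including those that lower the ratio, when $m/n>1/2$ and the common bound $b$ is sufficiently large in terms of the team sizes. Simulation is then possible exactly when
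$$(n-m)\left\lceil\frac{2m'-n'}{2m-n}\right\rceil\le n'-m'.$$

## 1 Introduction

This paper asks when one team of language learners can do the work of another. An $m$-out-of-$n$ team consists of $n$ machines, and it learns a language if at least $m$ of them do. Its *success ratio* is $m/n$. Aggregation is the special case in which the second team has only one member.

We begin informally. A learner reads a *text*, that is, a listing of a recursively enumerable language, and outputs grammars. Gold's criterion [7] asks it to settle on one correct grammar. Case's vacillatory criterion $\mathbf{TxtFex}_b$ [4] lets it alternate forever among at most $b$ correct grammars. We write $[m,n]_b$ for the collection of classes that an $m$-out-of-$n$ team can learn in this sense.

For identification of functions in the limit, the power of a team depends only on $\lfloor n/m\rfloor$ [11]. Most teams can therefore be made smaller or more reliable at no cost. Jain and Sharma [8] found such a simulation for vacillatory language learning: $[m,n]_2=\mathbf{TxtFex}_2$ whenever $m/n>5/6$. They proved that $5/6$ is optimal and asked about larger finite $b$.

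Our first result shows that their simulation has no analogue for finite $b\ge3$, even if the aggregate may itself be a team. One can always *clone* a team by taking $k$ copies of each member. For $m<n$, cloning accounts for every inclusion that does not lower the success ratio (Theorem 1). For example, 99-out-of-100 teams cannot be simulated by 999-out-of-1000 teams, and 198-out-of-200 teams cannot be simulated by 99-out-of-100 teams. The theorem holds at all ratios strictly between 0 and 1.

Our second result allows the ratio to fall. Call $2m-n$ the *margin* of a team and $n-m$ its *tolerance*. For teams of positive margin and large $b$, three operations are available:

- Cloning multiplies the margin and the tolerance by the same integer.
- Deleting a member lowers the margin by one.
- Adding two machines, at least one of which succeeds, raises the tolerance by one.

Theorem 2 shows that, for fixed team sizes and all sufficiently large $b$, these operations give every inclusion between teams of positive margin. Thus, for large $b$, 98-out-of-100 teams cannot be simulated even by 2-out-of-3 teams.

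Both lower bounds come from a finite game. Section 2 gives the definitions, and Section 3 contains the proofs.

## 2 Preliminaries

### 2.1 Notation

$W_q$ is the language generated by grammar $q$ in a fixed acceptable numbering. $W_{q,s}$ is the finite part enumerated within $s$ steps. Tuples are coded by $\langle\cdot,\ldots,\cdot\rangle$. The vacillation bounds $b$ and $c$ are always positive integers.

A text for $L$ is an infinite sequence of numbers and pause symbols in which exactly the members of $L$ occur. The numbers occurring in a finite sequence $\sigma$ form $\mathrm{content}(\sigma)$. We say that $\sigma$ is *over* $U$ if $\mathrm{content}(\sigma)\subseteq U$.

### 2.2 Vacillatory Identification

A machine is a total computable map from finite sequences to grammars.

**Definition 1** [4]. $\mathbf M$ *$\mathbf{TxtFex}_b$-identifies* $L$ if, for each text for $L$, some set of at most $b$ grammars for $L$ contains all but finitely many of the outputs of $\mathbf M$ on that text.

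We use the following fact [8, Lemma 2 of the report version]. There is a computable way to select a *best* grammar from a finite set $D$, given an initial segment of a text for $L$. If $D$ contains a grammar for $L$, then all but finitely many selections are grammars for $L$.

Let $\mathrm{Last}_b(\mathbf M,\sigma)$ consist of the last $b$ distinct grammars that $\mathbf M$ outputs on prefixes of $\sigma$, or all of them if there are fewer. A sequence $\sigma$ over $U$ *locks* $\mathbf M$ on $U$ if $\mathrm{Last}_b$ is constant on the extensions of $\sigma$ over $U$. The next lemma is the standard locking argument [1, 2, 4].

**Lemma 1.** *The following hold for $\mathbf{TxtFex}_b$-identification.*

*(a) Finitely many machines that identify $U$ can be locked on $U$ by a common sequence.*

*(b) Suppose $\sigma$ locks $\mathbf M$ on $U$ and $\mathrm{content}(\sigma)\subseteq L\subseteq U$. If $\mathbf M$ identifies $L$, then $\mathrm{Last}_b(\mathbf M,\sigma)$ contains a grammar for $L$.*

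*(c) If $\mathbf M$ identifies $U$, there is a finite $F\subseteq U$ such that $\mathbf M$ identifies no $L$ with $F\subseteq L\subsetneq U$.*

**Proof.** On a text for an identified language, $\mathrm{Last}_b$ converges. If some sequence over $U$ had no locking extension, we could alternate changes of $\mathrm{Last}_b$ with elements of $U$ and obtain a text on which it diverges. Extensions over $U$ preserve locking, so the machines can be locked one after another. This gives (a).

For (b), extend $\sigma$ to a text for $L$.

For (c), the argument for (a) also gives a sequence on all of whose extensions over $U$ the machine outputs grammars for $U$. Let $F$ be its content. ∎

### 2.3 Team Learning

**Definition 2.** A class $\mathcal L$ belongs to $[m,n]_b=\mathbf{Team}^m_n\mathbf{TxtFex}_b$ if there are $n$ machines such that each $L\in\mathcal L$ is $\mathbf{TxtFex}_b$-identified by at least $m$ of them.

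Here $m\ge1$. If $n<m$, only the empty class qualifies. When comparing two teams, we put
$$d=2m-n,\qquad e=n-m,\qquad d'=2m'-n',\qquad e'=n'-m'.$$

## 3 Results

### 3.1 Previously Known Results

The closest earlier work is [8]. Besides the cut-off $5/6$, it proves that $[b,b+1]_b\not\subseteq\mathbf{TxtFex}_b$, and that $[i+1,2i+1]_b\subseteq\mathbf{TxtFex}_c$ exactly when $c\ge(i+1)b$. For $b=1$, it is known that redundancy sometimes increases learning power: $[1,2]_1=[3,6]_1\subsetneq[2,4]_1$ [9]. Simulations of a single vacillatory learner by teams are studied in [3].

Finite games were used for inclusion problems in learning by Kummer and Stephan [10]. Our game is related to on-line chain partitioning [5] and to the "cats versus ants" game for enumeration complexity, described in [12]. Playing two configurations against each other, as in Lemma 4(c), is an idea present in the lower bounds of [5] and [8].

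We use one further published result; it is also stated in [6].

**Felsner's Theorem** [5]. *Suppose a partial order of width at most $v$ is presented one element at a time, each element being maximal when it appears. An algorithm can irrevocably assign each arriving element to one of $v(v+1)/2$ chains.*

### 3.2 A Game for Team Simulation

**Definition 3.** A *board* is a finite set $X$ of points with a family of $d$-element subsets, called *requests*. Two players, Spoiler and Server, play with $w$ *tokens* and a *demand* $d'\ge1$. Each token has a *region*, initially $X$.

In each round Spoiler names a request $S$. Server must choose $d'$ tokens whose regions meet $S$, and he loses if he cannot. The chosen tokens get region $S$. Every other token whose region meets $S$ has $S$ added to its region. Server wins if he never loses.

The *$(m,d,b)$-board* has $m$ rows of $b$ points each. Its requests are the sets of $d$ points in distinct rows.

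There are finitely many positions, so one player has a computable winning strategy.

Intuitively, points are grammars of the given team and tokens are grammars of the simulating team. A token's region records which points have enumerated a marker that the token can no longer withdraw.

To make this precise, let $U$ be an infinite recursive set. A *proposal* is a finite set $F\subseteq U$ together with a list of $w$ grammars. We consider effective sequences of proposals in which an r.e. set of entries is *refuted*. Short lists are padded with a grammar for $\emptyset$.

**Lemma 2.** *Suppose Spoiler wins on $X$ against $w$ tokens with demand $d'$. From indices for $U$, the proposals and the refutations, one can compute grammars $g_x$, for $x\in X$, with the following properties.*

*(a) If all proposals are refuted, every $g_x$ generates $U$.*

*(b) Otherwise, let $(F;q_1,\ldots,q_w)$ be the first unrefuted proposal. There are a request $S$ and a finite $L$, with $F\subsetneq L\subseteq U$, such that $W_{g_x}=L$ for all $x\in S$, while $W_{q_j}=L$ for fewer than $d'$ indices $j$.*

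**Proof.** Stage $i$ treats the $i$th proposal and ends if that proposal is refuted. It begins by enumerating into every $g_x$ the set $F$, the first $i$ elements of $U$, and everything previously enumerated by any $g_y$. It then starts a new game, following Spoiler's winning strategy.

A request $S$ is handled as follows.

1. Choose a marker $\mu\in U$ that no $g_x$ has yet enumerated.
2. Let $L$ consist of $\mu$ and everything enumerated by the $g_x$ with $x\in S$. Enumerate $L$ into all these grammars.
3. Search for an $s$, larger than those used before, such that $W_{q_j,s}=L$ for $d'$ indices $j$. Take those indices as Server's reply.

Every such reply is legal. A token not chosen before has region $X$. If token $j$ was last chosen in a round with marker $\mu'$, its region is exactly the set of points whose grammars have enumerated $\mu'$. Since $\mu'\in W_{q_j,s}=L$, that region met $S$.

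If every stage ends, (a) holds. In a stage that never ends, some search in step 3 must fail, because Spoiler's strategy is winning. The corresponding $L$ is finite, so fewer than $d'$ of the $q_j$ generate it. This gives (b). ∎

**Lemma 3.** *Let $m\le n$, $m'\le n'$ and $d,d'\ge1$. If $[m,n]_b\subseteq[m',n']_c$, then Server wins on the $(m,d,b)$-board with $cm'$ tokens and demand $d'$.*

**Proof.** Suppose Spoiler wins. For each code $\xi$ of a team $\mathbf M_1,\ldots,\mathbf M_{n'}$, let $U_\xi=\{\langle\xi,x\rangle:x\in\mathbb N\}$.

Make a proposal for each sequence $\sigma$ over $U_\xi$ and each set $I$ of $m'$ team members. Its finite set is $\mathrm{content}(\sigma)$. Its list concatenates the sets $\mathrm{Last}_c(\mathbf M_i,\sigma)$ for $i\in I$. Refute it if $\sigma$ fails to lock some member of $I$ on $U_\xi$.

Apply Lemma 2. Let $L_\xi$ be $U_\xi$ in case (a), and the finite language $L$ in case (b).

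Team $\xi$ fails on $L_\xi$. In case (a) this follows from Lemma 1(a). In case (b), success would require at least $m'-(n'-m')=d'$ members of $I$ to identify $L$. By Lemma 1(b), the list would then have $d'$ correct entries.

It remains to show that the class of all $L_\xi$ is in $[m,n]_b$. Any datum reveals $\xi$. For $i\le m$, machine $i$ outputs the best grammar among the $b$ grammars of row $i$. The other $n-m$ machines output a canonical grammar for the data seen so far. In case (a), the first $m$ machines succeed. In case (b), at least $d+(n-m)=m$ machines succeed. ∎

### 3.3 Exact Lower Bounds for the Game

Call a position *safe* if Server can win from it. In this subsection he always replies by moving to a safe position.

Let $t(Y)$ count the tokens whose regions are contained in $Y$. Put $\lambda=d'/d$, and define the *excess* of $Y$ by
$$\mathrm{ex}(Y)=t(Y)-\lambda|Y|.$$
Regions are nonempty, so excess is superadditive on disjoint sets.

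**Lemma 4.**

*(a) A request disjoint from $Y$ leaves the tokens counted by $t(Y)$ untouched.*

*(b) After $S$ is played, $\mathrm{ex}(S)\ge0$.*

*(c) Let $Y,Y'$ be disjoint and let $S\subseteq Y\cup Y'$. After $S$ is played, $\mathrm{ex}(Y\cup S)+\mathrm{ex}(Y'\cup S)$ is at least the previous value of $\mathrm{ex}(Y)+\mathrm{ex}(Y')$.*

*(d) If $X\setminus Y$ is a disjoint union of requests, then $\mathrm{ex}(Y)\le w-\lambda|X|$ in every safe position.*

**Proof.** Parts (a) and (b) follow from the rules.

For (c), a token formerly counted in $Y$ is now counted in $Y\cup S$, and likewise for $Y'$. Each chosen token is now counted in both sets, and was formerly counted in at most one. The total count therefore grows by at least $d'$, while the total size grows by exactly $d$.

For (d), play the requests that partition $X\setminus Y$. By (a) and (b), this needs $\lambda|X\setminus Y|$ tokens besides those counted by $t(Y)$. ∎

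The idea of the next proof is to pass a surplus of tokens around a circle. If Server has even slightly too few tokens, the surplus grows at each pass. We write arcs of $\mathbb Z_p$ as half-open intervals.

**Lemma 5.** *Suppose $X=\mathbb Z_p$, every arc of length $d$ is a request, and $p\ge3d-\gcd(p,d)$. If Server wins, then $w\ge\lambda p$.*

**Proof.** Let $g=\gcd(p,d)$, and suppose $\eta=\lambda p-w>0$.

Consider a safe position and an arc $E$ whose length $s$ is a multiple of $g$ with $d\le s\le2d-g$. Rotate so that $E=[-s,0)$. Choose $a\in\{1,\ldots,d\}$ with $s+a\equiv p\pmod d$. Then $g$ divides $a$.

Play $P=[0,d)$, which is disjoint from $E$. Then play $S=[a-d,a)$. The complement of $E\cup S=[-s,a)$ splits into requests, so $\mathrm{ex}(E\cup S)\le-\eta$.

By Lemma 4, the excess of $P\cup S$ is at least the original excess of $E$ plus $\eta$. Moreover, $P\cup S$ is an arc of length $2d-a$, so it satisfies the conditions imposed on $E$. Repetition gives arbitrarily large excess. This is impossible, since no excess exceeds $w$. ∎

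An *arrangement* of the $(m,d,b)$-board identifies it with $\mathbb Z_{mb}$ so that the rows are the residue classes modulo $m$. Arcs of length $d$ are then requests. With $p=10$, $d=4$ and $d'=1$, Lemmas 3 and 5 recover the separation at $5/6$ in [8].

We now treat equality in Lemma 5.

**Lemma 6.** *Let $1\le d<m$ and $b\ge3$. If Server wins on the $(m,d,b)$-board with exactly $\lambda mb$ tokens, then $\lambda$ is an integer.*

**Proof.** Put $p=mb>3d$ and $g=\gcd(p,d)$. Suppose $\lambda$ is not an integer, so that $d\ge2$. The bound in Lemma 4(d) is now zero.

Call a set *balanced* if its intersections with the rows differ in size by at most one. A balanced set is an arc in a suitable arrangement.

Call $E$ *admissible* if it contains a request and its complement is a disjoint union of one or more requests and a set $A$ of fewer than $d$ points in distinct rows. Every arc of length between $d$ and $p-d$ is admissible.

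Let $H$ be the greatest excess of an admissible set in a safe position. We shall move this excess onto a short arc, create further excess beside it, and combine the two.

*Step 1: $H>0$.* In any arrangement, play $Q=[0,d)$, then $P=[d,2d)$, then $S=[1,d+1)$. The admissible arcs $Q\cup S$ and $P\cup S$ have excesses with nonnegative sum. Their lengths are $d+1$ and $2d-1$, and $\lambda d$ is an integer. Hence neither excess is an integer, and one is positive.

*Step 2: moving the excess.* Let $E$ be admissible, with $A$ as in the definition, and put $a=|A|$. Consider the $m-a$ rows that miss $A$. At least $d-a$ of them meet $E$, and at least $d-a$ meet its complement.

Within these rows, choose $B\subseteq E$ and $C\subseteq X\setminus E$, each consisting of $d-a$ points in distinct rows. For $B$, use rows wholly contained in $E$ first. For $C$, use rows missing $B$ first. Then either $B$ and $C$ share no row, or together they meet all $m-a$ rows. In both cases $E^*=A\cup B\cup C$ is balanced.

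Play $P=A\cup C$ and then $S=A\cup B$. The complement of $E\cup S=E\cup A$ splits into requests, so its excess is at most zero. By Lemma 4, the set $E^*=P\cup S$ has at least the original excess of $E$. It is admissible, and
$$d<|E^*|=2d-a\le2d,\qquad |E^*|\equiv|E|-p\pmod d.$$

Iterate this step from a set of excess $H$. We obtain balanced sets of excess $H$ of every size in $(d,2d]$ belonging to one residue class modulo $g$. That class is not zero. Otherwise one of the sizes would be congruent to $p$ modulo $d$, and Lemma 4(d) would give $H\le0$.

There are therefore a safe position and an arrangement in which $E=[-s,0)$ has excess $H$ and $d<s<d+g$. Since $g$ divides $p-3d>0$, we have
$$s\le p-2d-1.\tag{1}$$

*Step 3: creating further excess.* Let $z=\max(m,2d-1)$ and $j=z-m$. Then $0\le j<d$. Also $z<p-s$, by (1) if $z=2d-1$, and by $s<2m$ if $z=m$.

Play, in order,
$$Q=[0,d),\qquad P=[d,2d-1)\cup\{z\},\qquad S=(Q\setminus\{j\})\cup\{d\}.$$
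Each set has $d$ points in distinct rows and misses $E$. The sets $Q$ and $P$ are disjoint, and $S\subseteq Q\cup P$.

By (1), the arc $E\cup Q\cup S=[-s,d+1)$ is admissible. Maximality of $H$ and superadditivity give $\mathrm{ex}(Q\cup S)\le0$. This excess is not an integer, so it is negative. Lemma 4 now gives $\mathrm{ex}(P\cup S)>0$.

The points $j$ and $z$ lie in the same row, outside $E$. Exchange their labels. In the new arrangement, $P\cup S$ is the arc $E'=[0,2d-1)$.

*Step 4: combining the two.* Choose $a'$ with $0\le a'<d$ and $2d-1+a'\equiv p\pmod d$. Play $S'=[-a',d-a')$. Lemma 4(d) gives $\mathrm{ex}(E'\cup S')\le0$, so Lemma 4(c) gives $\mathrm{ex}(E\cup S')>H$.

But $E\cup S'$ is an arc of length between $d$ and $s+d\le p-d$. It is admissible, which contradicts the choice of $H$. ∎

### 3.4 Simulation Without Lowering the Success Ratio

The preceding lemmas handle ratios above $1/2$. Ratio $1/2$ requires a nested diagonalization. Its outer level offers $mb$ incompatible continuations, and the opposing team must commit fewer than $m'/m$ of its locked grammars to one of them. The inner level exploits this shortage through Lemma 5.

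**Lemma 7.** *If $b\ge3$ and $m$ does not divide $m'$, then $[m,2m]_b\not\subseteq[m',2m']_b$.*

**Proof.** Put $v=\lfloor m'/m\rfloor$. Then $m\ge2$ and $vm<m'$.

Take a board with $m-1$ rows of $b$ points and one further row containing a single point $\star$. Requests consist of $m-1$ points in distinct rows. The demand is $m'-v$, and there are $b(m'-v)+v$ tokens.

List the ordinary rows cyclically $b$ times and append $\star$. This gives a circle of length $(m-1)b+1$ to which Lemma 5 applies. Spoiler wins, because $v<(m'-v)/(m-1)$.

Fix a code $\xi$ of a team of $2m'$ machines. Split $U_\xi$ into the blocks $V_h=\{\langle\xi,\langle h,x\rangle\rangle:x\in\mathbb N\}$. We construct $mb$ *outer* grammars $f_y$, arranged in $m$ rows of $b$.

Stage $i$ treats the $i$th pair $(\sigma,I)$, where $\sigma$ is over $U_\xi$ and $I$ is a set of $m'$ team members. It ends if $\sigma$ is found not to lock some member of $I$ on $U_\xi$. The stage proceeds as follows.

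1. Let $G$ consist of $\mathrm{content}(\sigma)$, the first $i$ elements of $U_\xi$, and everything enumerated so far by outer grammars. Enumerate $G$ into every $f_y$.

2. Allocate to each $y$ its own previously unallocated block $V_{h(y)}$, with $h(y)$ larger than every block index occurring in $G$. Put $U^y=G\cup V_{h(y)}$.

3. List the sets $\mathrm{Last}_b(\mathbf M,\sigma)$ for $\mathbf M\in I$, padded to $bm'$ entries. An entry becomes *attached* to $y$ if $V_{h(y)}$ is the first of these $mb$ blocks in which its grammar enumerates an element.

4. For each $y$, apply Lemma 2 to $U^y$ and the proposals described below. This gives *inner* grammars $g^y_x$. While the stage lasts, let $f_y$ copy $g^y_\star$.

A proposal for $y$ is specified by a sequence $\sigma'$ over $U^y$, a set $I'$ of $m'-v$ machines outside $I$, and a set $D$ of $v$ entries from step 3. Its finite set is $G\cup\mathrm{content}(\sigma')$. Its list consists of $D$ and the sets $\mathrm{Last}_b(\mathbf M,\sigma')$ for $\mathbf M\in I'$. It is refuted if $\sigma'$ fails to lock a member of $I'$ on $U^y$, or if an entry outside $D$ becomes attached to $y$.

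We now define a language $L_\xi$ on which team $\xi$ fails.

*Case 1: Every outer stage ends.* Let $L_\xi=U_\xi$. Every $f_y$ generates it, and the team fails by Lemma 1(a).

Otherwise, consider the last stage. Since $bm'<(v+1)bm$, some $y$ has at most $v$ entries ever attached to it. Fix such a $y$. Lemma 1(b) gives the following.

> (∗) If $G\subsetneq L\subseteq U^y$, each member of $I$ that identifies $L$ has an entry that generates $L$ and is attached to $y$.

*Case 2: Every proposal for $y$ is refuted.* Let $L_\xi=U^y$. By (∗), at most $v$ members of $I$ identify it. If the team succeeded, $m'-v$ machines outside $I$ would identify it. Locking them, and choosing $D$ to include all entries attached to $y$, would give an unrefuted proposal.

*Case 3: Some proposal for $y$ is unrefuted.* Let $L_\xi$ be the finite language from Lemma 2(b). Only $v$ machines lie outside $I\cup I'$. If the team succeeded, $m'-v$ members of $I\cup I'$ would identify $L_\xi$. By (∗) and Lemma 1(b), the proposal would have $m'-v$ correct entries, contrary to Lemma 2(b).

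Finally, we give $2m$ machines that learn the class of all $L_\xi$.

- Each of $m$ outer machines outputs the best grammar from its row of outer grammars.
- Each of $m-1$ inner machines finds the largest block index in the data. It simulates the construction for increasingly many steps to find that block's allocation, and outputs the best grammar from its ordinary row of the corresponding inner grammars.
- The last machine outputs a canonical grammar for the data seen so far.

In Case 1 all outer machines succeed. In Case 2 all inner machines succeed, as does the outer machine holding $f_y$. In Case 3 the final request supplies $m-1$ successful machines, with $\star$ standing for that outer machine, and the last machine succeeds too. ∎

Smaller ratios are reached by a familiar device from team hierarchies (compare [9, 13]): one extra language uses up a full quota of machines.

**Lemma 8.** *If $[m,n]_b\not\subseteq[m',n']_b$, then $[m,n+m]_b\not\subseteq[m',n'+m']_b$.*

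**Proof.** Let $\mathcal L$ witness the hypothesis. Define
$$L^{(i)}=\{x:x<i\}\cup\{i+1+x:x\in L\},\qquad \mathcal L^+=\{\mathbb N\}\cup\{L^{(i)}:L\in\mathcal L,\ i\in\mathbb N\}.$$
To learn $\mathcal L^+$, use $m$ machines for $\mathbb N$. The other $n$ find $i$ in the limit, as the least missing number, and run the team for $\mathcal L$ with data and grammars translated.

Suppose an $m'$-out-of-$(n'+m')$ team learns $\mathcal L^+$. Choose $m'$ members that identify $\mathbb N$. By Lemma 1(c), for a sufficiently large fixed $i$ they identify no $L^{(i)}$. Translating the remaining $n'$ machines gives $\mathcal L\in[m',n']_b$, a contradiction. ∎

**Theorem 1.** *Let $b\ge3$ be finite, $1\le m<n$, $1\le m'\le n'$ and $m'/n'\ge m/n$. Then $[m,n]_b\subseteq[m',n']_b$ if and only if $(m',n')=(km,kn)$ for some positive integer $k$.*

**Proof.** Cloning gives the inclusion for multiples. Suppose $(m',n')$ is not a multiple of $(m,n)$. We prove non-inclusion by induction on $n$. Note that non-inclusion is immediate whenever the target requires more successes than it has members.

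*Case 1: $n<2m$.* The hypothesis on ratios gives $d'/m'\ge d/m>0$, so $bm'\le\lambda mb$. If the inclusion held, Lemmas 3 and 5 would force $m'=\lambda m$. Lemma 6 would then make $\lambda$ an integer. Since $n'=2m'-d'=\lambda n$, this is a contradiction.

*Case 2: $n=2m$.* If $n'=2m'$, use Lemma 7. Otherwise $n'-m'<m'$, so $[m,m]_b\not\subseteq[m',n'-m']_b$, and Lemma 8 applies.

*Case 3: $n>2m$.* Consider $(m,n-m)$ and $(m',n'-m')$. Either $n'-m'<m'$, or these pairs satisfy the hypotheses of the theorem and the second is not a multiple of the first. In both cases $[m,n-m]_b\not\subseteq[m',n'-m']_b$. Apply Lemma 8. ∎

**Corollary 1.** *Fix a finite $b\ge3$.*

*(a) The collections $[m,n]_b$ with $1\le m<n$ are pairwise distinct, and each properly contains $\mathbf{TxtFex}_b$.*

*(b) For $m<n$, we have $[km,kn]_b\subseteq[k'm,k'n]_b$ exactly when $k$ divides $k'$.*

### 3.5 Simulation of Majority Teams for Large $b$

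We first supply the operation of adding two machines. The construction of the second machine is a finite version of results on enumeration complexity [12, 14]. Its treatment of infinite languages follows an idea of [12].

**Lemma 9.** *If $1/2<m/n\le1$ and $b\ge m(m-1)/2$, then $[m,n]_b\subseteq[1,2]_b$.*

**Proof.** We may assume $m\ge2$. Suppose the team learns $L$. In a fixed enumeration, take the first pair $(\sigma,I)$ such that $|I|=m$ and $\sigma$ locks all members of $I$ on $L$. This pair exists by Lemma 1(a). It can be found in the limit from any text, by discarding pairs as counterexamples appear.

Put $D=\bigcup_{\mathbf M\in I}\mathrm{Last}_b(\mathbf M,\sigma)$. This set has at most $mb$ elements and depends only on $L$. Since $m>n-m$, it contains a grammar for $L$.

The first machine outputs the best grammar from its current approximation to $D$. It identifies $L$ if at most $b$ members of $D$ generate $L$.

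For the second machine, we compute from $D$ a list of $m(m-1)/2$ grammars that covers every language generated by more than $b$ members of $D$. Outputting the best grammar from this list will complete the proof.

Keep finite sets $Z_q$ for $q\in D$, initially empty. Inspect the $(b+1)$-element subsets $S$ of $D$ cyclically. At step $s$, put $Y=\bigcap_{q\in S}W_{q,s}$. If $Z_q\subseteq Y$ for all $q\in S$, create an *event* with support $S$ and label $Y$, and set $Z_q=W_{q,s}$ for $q\in S$.

Order the events by the transitive closure of "earlier, with intersecting supports". Labels increase along this order, and each new event is maximal. An antichain has disjoint supports, so the width is at most $m-1$. Apply Felsner's Theorem, and let each chain's grammar enumerate the union of its labels.

Suppose all members of some $S$ generate $L$. Infinitely many events have supports meeting $S$, since otherwise its sets $Z_q$ would stabilize and $S$ would create another event. Hence some chain contains infinitely many events with one support $S'$ meeting $S$.

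Everything enumerated by a member of $S'$ at one such event belongs to the label of the next. Thus all members of $S'$ generate the same language, which is $L$, and these labels have union $L$. They are cofinal in the chain, so its grammar generates $L$. ∎

The matching lower bound says that, on large boards, Server cannot do substantially better than assign a whole number of tokens to each point.

**Lemma 10.** *Fix $1\le d\le m$ and $d'\ge1$. Let $\omega(b)$ be the least number of tokens with which Server wins on the $(m,d,b)$-board. Then*
$$\lim_{b\to\infty}\frac{\omega(b)}b\ \ge\ \tau:=d'+(m-d)\lceil d'/d\rceil.$$

**Proof.** Assigning $d'$ tokens to each point shows that $\omega(b)\le d'mb$. Below, Spoiler plays against a Server who never loses.

From any position, Spoiler can *fill* a subboard with $r$ points per row. This means that she plays only there until at least $\omega(r)$ distinct tokens have been chosen. She does so by following her winning strategy against $\omega(r)-1$ tokens, identifying real tokens with simulated ones in order of first use. Real replies are legal in the simulation until the simulated supply runs out. When she stops, fewer than $\omega(r)+d'$ tokens have been chosen, and their regions all lie in the subboard.

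Filling disjoint subboards shows that $\omega$ is superadditive. Therefore
$$\gamma=\lim_r\omega(r)/r=\sup_r\omega(r)/r$$
exists. Suppose $\gamma<\tau$. We shall trap tokens at a density greater than $\gamma$.

*An auxiliary game.* A *type* is a pair $(A,u)$ consisting of a set of rows and an integer. Spoiler holds items of various types and has two kinds of move.

- She may create an item of type $(A,d')$ with $|A|=d$.
- She may submit $m$ items of types $(A_i,u_i)$, where $i\in A_i$ for $i=1,\ldots,m$. Her opponent names nonnegative integers $a_i$ with $\sum_i a_i<\tau$. The items become $(A_i\setminus\{i\},u_i-a_i)$.

We claim that, within some fixed number $\Lambda$ of moves, she can obtain a type $(\emptyset,u)$ with $u\ge1$.

Only finitely many types can arise. For each submittable tuple of types she keeps $m$ queues, one per position. She distributes the items of each type cyclically among all queues for that type. In each phase she creates one item of every initial type, and submits once every tuple whose queues are all nonempty.

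In an infinite play, let $\mathcal T$ be the set of types produced infinitely often. It contains the initial types, and every submittable tuple over $\mathcal T$ is submitted infinitely often.

For $\kappa=(A,u)\in\mathcal T$ and $i\in A$, let $\alpha(\kappa,i)$ be the least number named infinitely often for $\kappa$ in position $i$. Let $\alpha_i=\max_\kappa\alpha(\kappa,i)$. A tuple attaining all these maxima receives some reply infinitely often. Hence $\sum_i\alpha_i<\tau$.

Let $A$ consist of $d$ rows with the smallest $\alpha_i$. If $\sum_{i\in A}\alpha_i\ge d'$, every other row would have $\alpha_i\ge\lceil d'/d\rceil$, and the total would be at least $\tau$. So $\sum_{i\in A}\alpha_i<d'$.

Starting from $(A,d')$, we can remove its rows one at a time, staying in $\mathcal T$ and losing at most $\alpha_i$ at row $i$. This reaches $(\emptyset,u)$ with $u\ge1$. Thus every play reaches the goal, and König's lemma gives the bound $\Lambda$.

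*Implementing its moves.* Choose $\varepsilon>0$ with $\gamma+(m+1)\varepsilon<\tau$, and an integer $h\ge\tau/\varepsilon$. Let $r\ge d'/\varepsilon$ be large, and put $R=rh^\Lambda$.

A request on fresh points creates a *cluster*, consisting of its points and the $d'$ chosen tokens. An item $(A,u)$ is represented by a batch of clusters. Each has one point left in every row of $A$, no other points left, and at least $u$ tokens left. To create an item, Spoiler plays $R$ disjoint fresh requests.

Number the submissions $j=0,1,\ldots$. At submission $j$, she takes $r_j=R/h^j$ clusters from each submitted batch. From each selected cluster of batch $i$ she removes the point in row $i$. The removed points form a subboard with $r_j$ points per row. She fills it and never plays there again. Tokens chosen during the filling are removed from their clusters.

A token still in a cluster has its region within the original request and the subboards already filled. It is therefore unaffected by fresh requests and by submissions not involving that cluster. Tokens chosen in a filling are never chosen after that filling ends.

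Let $\ell_i$ be the average loss of tokens among the selected clusters of batch $i$. Then
$$\sum_i\ell_i\le\frac{\omega(r_j)+d'}{r_j}\le\gamma+\varepsilon.$$
So $a_i=\lfloor\ell_i+\varepsilon\rfloor$ is a legal reply in the auxiliary game. By Markov's inequality, the fraction of these clusters that lose more than $a_i$ tokens is at most
$$\frac{\ell_i}{a_i+1}\le1-\frac{\varepsilon}{a_i+1}\le1-\frac1h.$$
At least $r_j/h$ clusters therefore represent the new item, which suffices for every later submission.

*The gain.* At the end, at least $r$ clusters have no points left but still have a token. Let $Y$ be the union of the filled subboards. It has $y=\sum_jr_j\le\Lambda R$ points in each row. The regions of the surviving tokens lie in $Y$, so
$$t(Y)\ge\sum_j\omega(r_j)+r.$$

Put $\beta=1/(2\Lambda h^\Lambda)$, which does not depend on $r$. Take $r$ so large that $\omega(r')\ge(\gamma-\beta)r'$ for all $r'\ge r$. Since $r\ge2\beta y$, we obtain $t(Y)\ge(\gamma+\beta)y$.

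The procedure uses at most $\Lambda R$ points per row and works from any position. Spoiler sets $Y$ aside and repeats it, treating all remaining points as fresh, until fewer than $\Lambda R$ points per row remain. Thus
$$\omega(b)\ge(\gamma+\beta)(b-\Lambda R)$$
for all $b$. This contradicts the definition of $\gamma$. ∎

**Theorem 2.** *Fix $1\le m\le n$ and $1\le m'\le n'$ with $m/n>1/2$, and let $k=\lceil d'/d\rceil$.*

*(a) If $ke\le e'$, then $[m,n]_b\subseteq[m',n']_b$ for every $b\ge m(m-1)/2$.*

*(b) If $ke>e'$, then for every $\varepsilon>0$ and all sufficiently large $b$, the inclusion $[m,n]_b\subseteq[m',n']_c$ implies*
$$c\ge\left(1+\frac{ke-e'}{m'}-\varepsilon\right)b.$$
*In particular, $[m,n]_b\not\subseteq[m',n']_b$ for all sufficiently large $b$.*

**Proof.** (a) Let $\mathcal L\in[m,n]_b$. Lemma 9 gives a pair of machines, at least one of which succeeds on each language in $\mathcal L$.

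If $d'\le0$, take $m'$ copies of this pair and $n'-2m'$ arbitrary machines. Otherwise, clone the original team $k$ times, delete $kd-d'$ members, and add $e'-ke$ copies of the pair. The resulting team has margin $d'$ and tolerance $e'$, so it is an $m'$-out-of-$n'$ team for $\mathcal L$.

(b) The hypothesis implies $d'\ge1$. By Lemmas 3 and 10,
$$cm'\ge\omega(b)\ge(d'+ke-o(1))\,b.$$
Now use $m'=d'+e'$. ∎

## 4 Conclusion

The table shows when $m$-out-of-$n$ teams, with $m<n$, can be simulated under the same criterion.

| Criterion | Restriction | Simulation is possible | Source |
|---|---|---|---|
| Functions, in the limit | none | iff $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$ | [11] |
| $\mathbf{TxtFex}_2$ | $m/n>5/6$ | always | [8] |
| Finite vacillation with no fixed bound | $m/n>1/2$ | always | [8] |
| $\mathbf{TxtFex}_b$, finite $b\ge3$ | $m'/n'\ge m/n$ | iff $(m',n')$ is a multiple of $(m,n)$ | Theorem 1 |
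| $\mathbf{TxtFex}_b$, $b$ large for the given team sizes | $m/n>1/2$ | iff $e\lceil d'/d\rceil\le e'$ | Theorem 2 |

The second and third rows show that Theorem 1 extends neither to $b=2$ nor to vacillation with no fixed bound. Our proof of Theorem 2(b) gives no explicit threshold for $b$. We also leave open the classification of simulations that lower the success ratio when $b$ is small or when $m/n\le1/2$.
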